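# Offline Return Distribution Matching without the Reward or the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Return distribution matching (RDM) asks an imitator to reproduce, in Wasserstein distance, the return distribution of a possibly history-dependent expert. For tabular problems with $S$ states, $A$ actions and horizon $H$, Lazzati and Metelli showed that $\widetilde{\mathcal O}(SAH^6/\epsilon^3)$ demonstrations suffice offline when the reward is *known*. Their guarantee for an arbitrary unknown reward requires the *transition model*. We remove both assumptions. From demonstrations alone, a single policy can match the expert's return distribution under *every* reward, using

$$
\widetilde{\mathcal O}\left(\frac{SAH^2}{\epsilon^2}+\min\left\{\frac{SAH^3}{\epsilon^2},\ \frac{S^{3/2}AH^2}{\epsilon}\right\}\right)
$$

trajectories. We prove a lower bound that matches this rate up to logarithmic factors whenever $S\gtrsim\ln A$ and $H\gtrsim\ln S$. The results are statistical: the algorithm solves fixed-point problems and does not run in polynomial time.

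## 1 Introduction

In imitation learning (IL), an agent learns from recorded expert behavior rather than from a hand-designed reward (Abbeel & Ng, 2004). The usual guarantees compare expected returns (Rajaraman et al., 2020; Foster et al., 2024). They say nothing about whether the imitator takes the same risks as the expert.

Lazzati & Metelli (2026) proposed matching the whole return distribution instead. Their offline algorithm, RS-BC, clones the expert on states augmented with the accumulated reward, so it must be given the reward. They also introduced a *robust* objective that covers all rewards at once, and solved it using the transition model and an optimization oracle.

This leaves open the setting of ordinary behavior cloning, where the learner has only demonstrations. There is then no single accumulated reward to track, and no model in which to evaluate a policy. Cloning the full trajectory distribution is also ruled out, since it can take exponentially many samples (Lazzati & Metelli, 2026, Appendix B.3).

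We determine the sample complexity of this setting. The table omits logarithms and fixes the confidence level.

| Result | Needs reward | Needs dynamics | Trajectories |
|---|---|---|---|
| Lazzati & Metelli, Section 4.2 (RS-BC) | yes | no | $SAH^6/\epsilon^3$ |
| Lazzati & Metelli, Section 4.3 (RS-KT) | yes | yes | $H^2/\epsilon^2$ |
| Lazzati & Metelli, Section 5 (oracle) | no | yes | $SAH^3/\epsilon^2$ |
| **Theorems 3.3 and 4.1** (oracle, tight) | **no** | **no** | $\frac{SAH^2}{\epsilon^2}+\min\big\{\frac{SAH^3}{\epsilon^2},\frac{S^{3/2}AH^2}{\epsilon}\big\}$ |

**Contributions.**

- We give an offline algorithm, RS-DC, for robust RDM. It solves a harder problem than RS-BC, with a bound smaller by a factor of at least $H^3/\epsilon$. In particular, the $1/\epsilon^3$ dependence, which Lazzati and Metelli conjectured to be unimprovable, is not statistically necessary (Section 3).
- For a known set of $d$ candidate rewards, we reduce the offline dependence on $d$ from exponential to logarithmic. We also obtain a polynomial bound in Kolmogorov distance for all rewards (Section 3.3).
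- We prove a matching lower bound, including the $S^{3/2}$ term. It shows that not knowing the dynamics can cost a factor of $H$ (Section 4).

Appendix A discusses further related work and the origin of our tools. Appendices B and C contain the proofs.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\widetilde{\mathcal O}$ hides logarithms of $S,A,H,1/\epsilon,\ln(1/\delta)$. We write $\mathcal W$, $\mathrm{TV}$ and $\mathrm{KL}$ for the 1-Wasserstein distance, total variation and relative entropy. By duality, $\mathcal W$ is the largest difference in expectation over 1-Lipschitz functions. The squared Hellinger distance $\mathsf h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ is subadditive over products and satisfies $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}$ (Tsybakov, 2009, Section 2.4).

**Markov Decision Processes (MDPs).** An MDP without reward is a tuple $\mathcal M=(\mathcal S,\mathcal A,H,s_0,p)$. We assume $S,A,H\ge2$ and set $D=SAH$. Let $\mathcal E=\mathcal S\times\mathcal A\times[H-1]$, and write $p_e=p_h(\cdot|s,a)$ for $e=(s,a,h)\in\mathcal E$.

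A trajectory is $\omega=(s_1,a_1,\dots,s_H,a_H)$ with $s_1=s_0$, and $\Omega$ is the set of trajectories. The history at stage $h$ is $x_h=(s_1,a_1,\dots,s_h)$. A policy $\pi\in\Pi^{\mathrm{NM}}$ maps histories to distributions over actions. It induces a law $\mathbb P^\pi$ on $\Omega$, with expectation $\mathbb E^\pi$. For a reward $r:\mathcal S\times\mathcal A\times[H]\to[0,1]$, the return is $G(\omega;r)=\sum_h r_h(s_h,a_h)$, and $\eta_r^\pi$ is its law under $\mathbb P^\pi$.

The *uniform mixture* of $\pi_1,\dots,\pi_n$ draws an index at the start of the episode and follows that policy. Under any dynamics, it has the same trajectory law as the policy in $\Pi^{\mathrm{NM}}$ that averages the $\pi_i(\cdot|x_h)$ with weights proportional to $\prod_{k<h}\pi_i(a_k|x_k)$.

**Robust RDM without interaction.** The learner knows $\mathcal S,\mathcal A,H,s_0$ and receives $N\ge2$ independent trajectories of an arbitrary expert $\pi^E\in\Pi^{\mathrm{NM}}$. It sees no rewards, does not know $p$, and cannot interact with $\mathcal M$. Its error is

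$$
\mathrm{Err}(\pi)=\sup_{r:\mathcal S\times\mathcal A\times[H]\to[0,1]}\mathcal W\big(\eta_r^\pi,\eta_r^{\pi^E}\big).
$$

For a confidence parameter $\delta\in(0,1)$, we use the abbreviations

$$
\ell=\ln(SAHN),\qquad \iota=\ln\frac{8S^2AHN}{\delta},\qquad
\Gamma=\min\left\{\sqrt{\frac DN},\ \frac{D\sqrt{S\iota}}{N}\right\}.
$$

## 3 Unknown-Reward, No-Interaction Setting

A *test* is any function $f:\Omega\to[0,1]$. Sections 3.1 and 3.2 show how to match the expert on a finite family of tests without knowing $p$. Section 3.3 applies this to return distributions.

### 3.1 Neutral Policies

The transition model has about $S^2AH$ parameters, which is too many to learn at our sample sizes. We work with deterministic models instead.

A *table* is a map $\tau:\mathcal E\to\mathcal S$. A model $p$ defines a law $p^\otimes$ on tables, with independent entries $\tau(e)\sim p_e$. There are at most $S^D$ tables.

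For a policy $\pi$, a table $\tau$ and a test $g$, define values by backward recursion:

$$
\begin{aligned}
V_g^{\pi,\tau}(x_H,a)&=g(x_H,a),\\
V_g^{\pi,\tau}(x_h)&=\sum_a\pi(a|x_h)\,V_g^{\pi,\tau}(x_h,a),\\
V_g^{\pi,\tau}(x_h,a)&=V_g^{\pi,\tau}\big(x_h,a,\tau(s_h,a,h)\big)\qquad(h<H).
\end{aligned}
$$

These values are defined at all histories, including those inconsistent with $\tau$.

A *bettor* is a tuple $z=(g,\lambda,\tau,\tau')$ consisting of a test, a stake $\lambda\in(0,1]$ and two tables. Put

$$
U^\tau=\ln\big(1+\lambda V_g^{\pi,\tau}\big),\qquad \phi(u,v)=\frac{u+v}4-\frac{uv}8 .
$$

The bettor's gains against $\pi$, at one step and over a trajectory, are

$$
\Phi_z^\pi(x,a)=\phi\big(U^\tau(x,a),U^{\tau'}(x,a)\big)-\phi\big(U^\tau(x),U^{\tau'}(x)\big),
\qquad
\Phi_z^\pi(\omega)=\sum_{h=1}^H\Phi_z^\pi(x_h,a_h).
$$

The bettor gains when the demonstrated action raises the value of its test. Gains can be evaluated without knowing $p$. The second table and the product term in $\phi$ will absorb the transition noise, so that it does not accumulate over the horizon.

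**Lemma 3.1.** *For any finite set of bettors with capitals $\kappa(z)\ge0$, there is a policy $\pi\in\Pi^{\mathrm{NM}}$, called neutral for $\kappa$, such that*

$$
\sum_z\kappa(z)\,e^{\Phi_z^\pi(\omega)}\le\sum_z\kappa(z)\qquad\text{for all }\omega\in\Omega .
$$

Against a neutral policy, no demonstration can increase the total capital. This adapts defensive forecasting (Vovk et al., 2005; Chernov et al., 2010) to policies.

### 3.2 The Algorithm

> **Algorithm 1: RS-DC (Risk-Sensitive Defensive Cloning)**
>
> **Input:** $N$ trajectories, $\delta$, and a finite indexed family $\mathcal F$ of tests with weights $w(f)>0$, $\sum_f w(f)\le1$. Set $n=\lfloor N/2\rfloor$ and $K=\lceil\log_2N\rceil$.
>
> 1. In the first $n$ trajectories, count the visits $n_e$ to each $e\in\mathcal E$ and the transitions $n_e(s')$ from $e$ to $s'$. Set $m_e=n_e+S\iota$ and $\widehat p_e(s')=(n_e(s')+\iota)/m_e$.
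> 2. For $j=0,\dots,K$, set $\mathcal E_j=\{e:m_e\ge2^{-j}n/D\}$. Let $\mathrm{lev}(\omega)$ be the least $j$ such that $\omega$ visits no element of $\mathcal E\setminus\mathcal E_j$.
> 3. Let $\mathcal G$ consist of the tests $f\,\mathbf 1\{\mathrm{lev}=j\}$ and $(1-f)\,\mathbf 1\{\mathrm{lev}=j\}$ for all $f,j$. Give each the weight $w(g)=w(f)/(2K+2)$.
> 4. Give each bettor $z=(g,\lambda,\tau,\tau')$ with $g\in\mathcal G$ and $\lambda\in\{1/n,2/n,\dots,1\}$ the capital $\kappa_1(z)=w(g)\,\widehat p^{\otimes}(\tau)\,\widehat p^{\otimes}(\tau')/n$.
> 5. Let $\omega_1,\dots,\omega_n$ be the next $n$ trajectories. For $i=1,\dots,n$, choose $\pi_i$ neutral for $\kappa_i$ by a fixed rule, and set $\kappa_{i+1}(z)=\kappa_i(z)\exp\Phi_z^{\pi_i}(\omega_i)$.
>
> **Return** the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_n$.

The level is well defined because $\mathcal E_K=\mathcal E$. The estimate $\widehat p$ only allocates the initial capital, so it need not be accurate. Splitting tests by level allows larger stakes on the rare trajectories that pass through poorly estimated transitions.

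**Theorem 3.2.** *For every $\mathcal M$ and $\pi^E\in\Pi^{\mathrm{NM}}$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all $f\in\mathcal F$,*

$$
\big|\mathbb E^{\pi^E}f-\mathbb E^{\widehat\pi}f\big|\lesssim\sqrt{\frac1N\ln\frac{N}{\delta\,w(f)}}+\ell^{3/2}\,\Gamma .
$$

The first term is essentially the cost of estimating the expert's expectations. The second is the cost of realizing them under unknown dynamics. It does not depend on the tests.

### 3.3 Sample Complexity

**Theorem 3.3 (Main upper bound).** *There is a weighted family of tests, depending only on $S,A,H,N$, with the following property. For every $\mathcal M$ and $\pi^E\in\Pi^{\mathrm{NM}}$, with probability at least $1-\delta$, Algorithm 1 outputs a policy with*

$$
\mathrm{Err}(\widehat\pi)\lesssim H\ell^2\left(\sqrt{\frac{SA+\ln(1/\delta)}N}+\Gamma\right).
$$

*Hence, for $\epsilon\in(0,H]$, it achieves $\mathrm{Err}(\widehat\pi)\le\epsilon$ with*

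$$
N=\widetilde{\mathcal O}\left(\frac{H^2\big(SA+\ln\frac1\delta\big)}{\epsilon^2}+\min\left\{\frac{SAH^3}{\epsilon^2},\ \frac{S^{3/2}AH^2}{\epsilon}\sqrt{\ln\frac e\delta}\right\}\right).
$$

The supremum in $\mathrm{Err}$ includes the expert's reward. Theorem 3.3 therefore gives the guarantee of RS-BC with fewer samples and without the reward. It also gives the robust guarantee of Lazzati and Metelli without the transition model.

Other choices of tests give two further results.

**Corollary 3.4.** *With suitable tests, Algorithm 1 achieves each of the following with probability at least $1-\delta$.*

*(a) For a given set $\mathcal R$ of $d$ rewards,*

$$
\max_{r\in\mathcal R}\mathcal W\big(\eta_r^{\widehat\pi},\eta_r^{\pi^E}\big)\lesssim H\ell^2\left(\sqrt{\frac{\ln(2d/\delta)}N}+\Gamma\right).
$$

*(b) In Kolmogorov distance, over all rewards,*

$$
\sup_{r,t}\Big|\mathbb P^{\widehat\pi}\big(G(\omega;r)\le t\big)-\mathbb P^{\pi^E}\big(G(\omega;r)\le t\big)\Big|\lesssim\ell^{3/2}\sqrt{\frac{SAH^2+\ln(1/\delta)}N}.
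$$

For (a), the previous offline sample bound was of order $SAd^2H^{4+2d}/\epsilon^{2+d}$ (Lazzati & Metelli, 2026, Appendix C.4). Part (b) controls the probability of falling below any threshold, which Wasserstein closeness does not.

## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $A\ge2$, $S\ge128\ln A$ and $H\ge2\log_2S$. For every $N$ and every possibly randomized offline algorithm, there are $\mathcal M$ and $\pi^E\in\Pi^{\mathrm{NM}}$ such that, with probability at least $1/16$,*

$$
\mathrm{Err}(\widehat\pi)\gtrsim H\min\left\{1,\sqrt{\frac{SA}N}\right\}+\frac H{\sqrt{\ln S}}\min\left\{1,\sqrt{\frac{SAH}N},\frac{S^{3/2}AH}N\right\}.
$$

Under these conditions, fix $\delta<1/16$ and let $\epsilon\le cH/\sqrt{\ln S}$ for a small absolute constant $c$. Theorems 3.3 and 4.1 then determine the minimax sample complexity:

| Accuracy | Trajectories |
|---|---|
| $\epsilon\ge H/\sqrt S$ | $\widetilde\Theta(SAH^3/\epsilon^2)$ |
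| $1/\sqrt S\le\epsilon\le H/\sqrt S$ | $\widetilde\Theta(S^{3/2}AH^2/\epsilon)$ |
| $\epsilon\le1/\sqrt S$ | $\widetilde\Theta(SAH^2/\epsilon^2)$ |

The first two regimes are caused by the unknown dynamics. If $p$ is given, we can run Algorithm 1 with $\widehat p=p$. The relative entropies in its analysis then vanish, and so does the term $\Gamma$.

In the hard instance, each of about $SAH$ transition distributions has $k\lesssim S$ hidden Fourier coefficients of size about $1/\sqrt k$. The environment names a coefficient, and the expert announces its sign before the transition occurs. Because all rewards must be matched, the imitator cannot switch to a question it has already seen. Missing a constant fraction of these $kSAH$ rare questions costs about $H\cdot(kSAH/N)/\sqrt k$. Optimizing over $k$ gives the second term of the theorem.

## 5 Conclusion

Demonstrations alone suffice to match a history-dependent expert's return distribution under all rewards. We identified the minimax sample complexity of this task up to logarithmic factors, including the cost of unknown dynamics.

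**Limitations and future directions.** RS-DC uses exponentially many bettors and fixed points over the history tree. It therefore does not replace the polynomial-time RS-BC in practice. Our optimality claim concerns the robust problem under the conditions of Theorem 4.1. We do not claim optimality for a single known reward or for Corollary 3.4, and we have not optimized the logarithmic factors. Extending the analysis beyond tabular dynamics is a natural next step.

## A Additional Related Work

**Offline IL.** The closest work is Lazzati & Metelli (2026), to whom both RDM objectives are due. Foster et al. (2024) bound the Hellinger error of behavior cloning by the complexity of the expert's policy class. For $\Pi^{\mathrm{NM}}$ this complexity is exponential in $H$. Moulin et al. (2025) train a policy offline against value-function critics evaluated on expert data. Our bettors play a similar role for nonlinear functions of whole trajectories.

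**Defensive forecasting.** Choosing a prediction by a fixed point, so that a mixture of bets cannot grow, is a known method (Vovk et al., 2005) with roots in work of Levin. Chernov et al. (2010) allow advice that depends on the learner's own prediction, as our gains do. Farina & Perdomo (2026) use the method to build generative models that pass a class of tests. The additional difficulty here is that the learner chooses only the actions, while an unknown process generates the states.

**Other tools.** Representing an MDP as a random deterministic one is familiar from Ng & Jordan (2000). Lemma 3.1 uses the fixed-point map of Nash (1951). Lemma B.1 uses the PAC-Bayesian change of measure, and Theorem 3.3 combines Maurey's sampling argument with chaining. The lower bound uses Assouad's method, the Gilbert–Varshamov construction, and the rare-context idea of Rajaraman et al. (2020). Its first term reduces to the classical bound for estimating a discrete distribution.

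## B Additional Results and Proofs for Section 3

### B.1 Proof of Lemma 3.1

We first show that $(y,y')\mapsto\exp\phi(\ln y,\ln y')$ is concave on $[1,2]^2$. Let $\alpha=\frac14-\frac18\ln y'$ and $\beta=\frac14-\frac18\ln y$. Both lie in $[\frac18,\frac14]$. Up to a positive factor and a diagonal congruence, the Hessian is

$$
\begin{pmatrix}\alpha^2-\alpha&\alpha\beta-\frac18\\ \alpha\beta-\frac18&\beta^2-\beta\end{pmatrix}.
$$

The diagonal entries are at most $-7/64$, and the off-diagonal entries have absolute value at most $7/64$. The matrix is therefore negative semidefinite.

For each table, $1+\lambda V_g^{\pi,\tau}(x)$ is the $\pi(\cdot|x)$-average of $1+\lambda V_g^{\pi,\tau}(x,a)$. Jensen's inequality thus gives $\sum_a\pi(a|x)e^{\Phi_z^\pi(x,a)}\le1$. Define

$$
C^\pi(x_h,a)=\sum_z\kappa(z)\exp\Big(\sum_{k<h}\Phi_z^\pi(x_k,a_k)\Big)\Big(e^{\Phi_z^\pi(x_h,a)}-1\Big).
$$

This is continuous in $\pi$, and $\sum_a\pi(a|x)C^\pi(x,a)\le0$ for every $x$.

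Let $C_+^\pi=\max\{C^\pi,0\}$. The set $\Pi^{\mathrm{NM}}$ is a finite product of simplices, so by Brouwer's theorem the map

$$
\pi(a|x)\longmapsto\frac{\pi(a|x)+C_+^\pi(x,a)}{1+\sum_bC_+^\pi(x,b)}
$$

has a fixed point. At that point, $C_+^\pi(x,a)=\pi(a|x)\sum_bC_+^\pi(x,b)$. Multiplying by $C^\pi(x,a)$ and summing over $a$ gives

$$
\sum_aC_+^\pi(x,a)^2=\Big(\sum_bC_+^\pi(x,b)\Big)\sum_a\pi(a|x)C^\pi(x,a)\le0 .
$$

Hence $C^\pi\le0$ everywhere. The claim follows because $\sum_hC^\pi(x_h,a_h)$ telescopes to $\sum_z\kappa(z)(e^{\Phi_z^\pi(\omega)}-1)$. ∎

### B.2 Proof of Theorem 3.2

Work on the events of Lemmas B.1 and B.2 below. Together they have probability at least $1-\delta$.

Set $\rho=10\ln(2S)\,D\min\{1,S\iota D/n\}$. For $e\in\mathcal E_j$ we have $m_e\ge\max\{S\iota,2^{-j}n/D\}$, so Lemma B.2 gives

$$
\sum_{e\in\mathcal E_j}\mathrm{KL}(p_e\|\widehat p_e)\le2^j\rho .
$$

A trajectory of level $j\ge1$ visits some $e\notin\mathcal E_{j-1}$. By Lemma B.2, the expert visits each such $e$ with probability at most $2^{2-j}/D$. Therefore $\mathbb P^{\pi^E}(\mathrm{lev}=j)\le2^{2-j}$, and this also holds trivially for $j=0$.

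Fix $f\in\mathcal F$. Let $g_j=f\mathbf 1\{\mathrm{lev}=j\}$ and $b=\ln\frac{4n(2K+2)}{\delta w(f)}$. Then

$$
\begin{aligned}
\mathbb E^{\pi^E}f-\mathbb E^{\widehat\pi}f
&=\sum_{j=0}^K\big(\mathbb E^{\pi^E}g_j-\mathbb E^{\widehat\pi}g_j\big)\\
&\overset{(1)}\le\sum_{j=0}^K4\sqrt{\frac{2^{2-j}(2^{j+1}\rho+3b)}n}\\
&\overset{(2)}\lesssim K\sqrt{\frac\rho n}+\sqrt{\frac bn}.
\end{aligned}
$$

Step (1) is Lemma B.1 with the two bounds above. Step (2) splits the square root and sums a geometric series.

Since $n\ge N/3$, we have $\sqrt{\rho/n}\lesssim\sqrt\ell\,\Gamma$. Also $K\lesssim\ell$ and $b\lesssim\ln\frac N{\delta w(f)}$. This proves one direction, and the same argument for $1-f$ proves the other. ∎

**Lemma B.1 (Betting).** *Conditionally on the first $n$ trajectories, the following holds with probability at least $1-\delta/2$. For every $j$ and every $g\in\mathcal G$ built from level $j$,*

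$$
\mathbb E^{\pi^E}g-\mathbb E^{\widehat\pi}g\le4\sqrt{\frac{B_g\,\mathbb E^{\pi^E}g}n},
\qquad
B_g=2\sum_{e\in\mathcal E_j}\mathrm{KL}(p_e\|\widehat p_e)+3\ln\frac{4n}{\delta w(g)} .
$$

*Proof.* Fix $g$ and $\lambda$. Write $\mu=\mathbb E^{\pi^E}g$, $\widehat\mu=\mathbb E^{\widehat\pi}g$ and $\delta'=\delta w(g)/(4n)$.

*Step 1: change of measure.* For $z=(g,\lambda,\tau,\tau')$, let $\Psi(\tau,\tau')=\sum_i\Phi_z^{\pi_i}(\omega_i)$. Neutrality gives $\sum_z\kappa_{n+1}(z)\le1$. Hence, for every dataset,

$$
\mathbb E_{\tau,\tau'\sim\widehat p^\otimes}\,e^{\Psi(\tau,\tau')}\le n/w(g),
$$

where the two tables are independent.

The test $g$ vanishes on trajectories that visit a triple in $\mathcal E\setminus\mathcal E_j$. So $V_g^{\pi,\tau}(x_h,a)=0$ whenever $(s_h,a,h)\in\mathcal E\setminus\mathcal E_j$. By backward induction, all values, and therefore $\Psi$, depend only on the table entries in $\mathcal E_j$.

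Jensen's inequality gives $\mathbb E_P\Psi\le\ln\mathbb E_Qe^\Psi+\mathrm{KL}(P\|Q)$ for any $P,Q$. Applying this to the entries in $\mathcal E_j$ yields

$$
\mathbb E_{\tau,\tau'\sim p^\otimes}\Psi(\tau,\tau')\le\ln\frac n{w(g)}+2\sum_{e\in\mathcal E_j}\mathrm{KL}(p_e\|\widehat p_e).\tag{B1}
$$

*Step 2: averaging over tables.* With $\pi_i$ held fixed, define

$$
\overline U_i=\mathbb E_{\tau\sim p^\otimes}\ln\big(1+\lambda V_g^{\pi_i,\tau}\big)\in[0,1],\qquad
\psi(t)=\phi(t,t)=\frac t2-\frac{t^2}8 .
$$

The value at a history of stage $h+1$ depends only on table entries of later stages than $h$. These are independent of $\tau(s_h,a,h)$, so

$$
\overline U_i(x_h,a)=\sum_{s'}p_h(s'|s_h,a)\,\overline U_i(x_h,a,s').\tag{B2}
$$

By the same argument, $\mathbb E_\tau V_g^{\pi_i,\tau}$ satisfies the Bellman equations of $\pi_i$ under $p$. Thus $\mathbb E_\tau V_g^{\pi_i,\tau}(s_0)=\mathbb E^{\pi_i}g$. Using $\psi(t)\le t/2$ and $\ln(1+t)\le t$, we obtain

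$$
\sum_i\psi\big(\overline U_i(s_0)\big)\le n\lambda\widehat\mu/2.\tag{B3}
$$

The two tables are independent, and $\phi$ is affine in each argument. The average of $\phi(U^\tau,U^{\tau'})$ is therefore $\psi(\overline U_i)$. Telescoping along each trajectory gives

$$
\mathbb E_{\tau,\tau'\sim p^\otimes}\Psi(\tau,\tau')=\sum_i\Big(Y_i-\psi\big(\overline U_i(s_0)\big)-R_i\Big),\tag{B4}
$$

where, with histories and actions taken from $\omega_i$,

$$
Y_i=\psi\big(\ln(1+\lambda g(\omega_i))\big),\qquad
R_i=\sum_{h<H}\Big(\psi\big(\overline U_i(x_{h+1})\big)-\psi\big(\overline U_i(x_h,a_h)\big)\Big).
$$

*Step 3: concentration.* The function $e^\psi$ is concave on $[0,1]$, since its second derivative is $e^{\psi(t)}\big((\frac12-\frac t4)^2-\frac14\big)$.

The function $\overline U_i$ is determined before $\omega_i$ is drawn. Whatever the expert's policy, the next state has conditional law $p_h(\cdot|s_h,a_h)$ given the past. By (B2) and Jensen's inequality, the exponential of each summand of $R_i$ has conditional expectation at most one. Hence $\mathbb E\exp(\sum_iR_i)\le1$. By Markov's inequality, with probability at least $1-\delta'$,

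$$
\sum_iR_i\le\ln(1/\delta').\tag{B5}
$$

For $t\in[0,1]$, we have $0\le\frac t2-\frac{3t^2}8\le\psi(\ln(1+t))\le\frac t2$. Since $g^2\le g$,

$$
\mathbb Ee^{-Y_i}\le\exp\big(-\mathbb EY_i+\tfrac12\mathbb EY_i^2\big)\le\exp\big(-(\lambda-\lambda^2)\mu/2\big).
$$

The $Y_i$ are independent. So, with probability at least $1-\delta'$,

$$
\sum_iY_i\ge n(\lambda-\lambda^2)\mu/2-\ln(1/\delta').\tag{B6}
$$

*Step 4: choice of stake.* By a union bound, (B5) and (B6) hold for all $g,\lambda$ with probability at least $1-\delta/2$. Combining them with (B1), (B3) and (B4) gives

$$
\mu-\widehat\mu\le\lambda\mu+\frac{2B_g}{n\lambda}.
$$

If $\mu\le2B_g/n$, then $\mu-\widehat\mu\le\mu\le\sqrt{2B_g\mu/n}$. Otherwise $\lambda^*=\sqrt{2B_g/(n\mu)}$ lies in $[1/n,1]$. A grid point $\lambda\in[\lambda^*,2\lambda^*]$ then gives

$$
\mu-\widehat\mu\le\tfrac52\sqrt{2B_g\mu/n}\le4\sqrt{B_g\mu/n}.\qquad∎
$$

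**Lemma B.2 (Concentration).** *Let $d_e$ be the probability that the expert visits $e$. With probability at least $1-\delta/2$, for all $e\in\mathcal E$,*

$$
d_e\le\frac{2m_e}n,\qquad \mathrm{KL}(p_e\|\widehat p_e)\le10\ln(2S)\,\frac{S\iota}{m_e}.
$$

*Proof.* For a binomial variable $X$, the Chernoff bound and $\mathrm{KL}\ge\mathsf h^2$ give

$$
\Pr\big(|\sqrt X-\sqrt{\mathbb EX}|>\sqrt\iota\big)\le2e^{-\iota}.
$$

Generate the data by drawing in advance, for each $e$, an i.i.d. sequence of successors from $p_e$, and using one per visit. Apply the inequality to each $n_e\sim\mathrm{Bin}(n,d_e)$. Apply it also to the number of occurrences of $s'$ among the first $k$ successors of $e$, for all $e$, $s'$ and $k\in[n]$. The total failure probability is at most $2D(Sn+1)e^{-\iota}\le\delta/2$.

On the good event, $nd_e\le2n_e+2\iota\le2m_e$, which is the first claim.

If $n_e\le S\iota$, then $\widehat p_e(s')\ge1/(2S)$ for all $s'$. So $\mathrm{KL}(p_e\|\widehat p_e)\le\ln(2S)\le2\ln(2S)S\iota/m_e$.

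Otherwise, let $k=n_e$ and $y_{s'}=n_e(s')+\iota$. On the good event, $|kp_e(s')-y_{s'}|\le2\sqrt{\iota n_e(s')}+\iota\le\sqrt{5\iota y_{s'}}$. Therefore

$$
\begin{aligned}
\mathrm{KL}(p_e\|\widehat p_e)
&=\ln\Big(1+\frac{S\iota}k\Big)+\sum_{s'}p_e(s')\ln\frac{kp_e(s')}{y_{s'}}\\
&\overset{(1)}\le\frac1k\sum_{s'}\frac{(kp_e(s')-y_{s'})^2}{y_{s'}}
\le\frac{5S\iota}k\le\frac{10S\iota}{m_e}.
\end{aligned}
$$

Step (1) applies $\ln t\le t-1$ to every logarithm and uses $\sum_{s'}y_{s'}=k+S\iota$. ∎

### B.3 Proof of Theorem 3.3

**The tests.** A *probe* is a function $\omega\mapsto\mathbf 1\{(s_h,a_h)\in B\}$, with $h\in[H]$ and $B\subseteq\mathcal S\times\mathcal A$. There are at most $H2^{SA}$ probes.

For $k=0,\dots,K$, let $\mathcal U_k$ consist of the functions $t\mapsto2^{-k}v(\lfloor2^kt\rfloor)$ on $[0,1]$, where $v:\{0,\dots,2^k\}\to\mathbb Z$ has $v(0)=0$ and increments in $\{-1,0,1\}$. Then $|\mathcal U_k|=3^{2^k}$. Every 1-Lipschitz $u$ with $u(0)=0$ is uniformly within $2\cdot2^{-k}$ of some $u_k\in\mathcal U_k$: take $v(i)=\lfloor2^ku(i2^{-k})\rfloor$.

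Let $\mathcal T_k$ consist of all functions obtained by applying a member of $\mathcal U_k$ to an average of $4^k$ probes, and let $\mathcal T_{-1}=\{0\}$. Put $c_k=9\sqrt\ell\,2^{-k}$, and let $\mathrm{clip}_k$ be the projection onto $[-c_k,c_k]$. Define

$$
\mathcal F_k=\left\{\frac12+\frac{\mathrm{clip}_k(T-T')}{2c_k}\ :\ T\in\mathcal T_k,\ T'\in\mathcal T_{k-1}\right\}.
$$

Run Algorithm 1 on the disjoint union of the $\mathcal F_k$, with weight $1/((K+1)|\mathcal F_k|)$ on each $f\in\mathcal F_k$. Counting gives

$$
\ln\big(N/w(f)\big)\lesssim4^k(SA+\ell)\qquad(f\in\mathcal F_k).\tag{B7}
$$

**Decomposing a function of the return.** Fix a reward $r$ and a 1-Lipschitz $u$ on $[0,1]$ with $u(0)=0$. Let $F(\omega)=u(G(\omega;r)/H)$.

For the analysis only, draw i.i.d. probes $\mathbf 1\{r_h(s_h,a_h)>\xi\}$, with $h$ uniform on $[H]$ and $\xi$ independent and uniform on $[0,1]$. At every $\omega$, each has mean $G(\omega;r)/H$. Let $T_k$ be $u_k$ applied to the average of the first $4^k$ probes, and let $T_{-1}=0$. Let $f_k\in\mathcal F_k$ be the test built from $(T_k,T_{k-1})$, and set

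$$
\widetilde F=\sum_{k=0}^Kc_k(2f_k-1)=\sum_{k=0}^K\mathrm{clip}_k(T_k-T_{k-1}).
$$

Fix $\omega$. By Hoeffding's inequality, except with probability $2(K+1)e^{-2\ell}$, the $k$-th average is within $\sqrt\ell\,2^{-k}$ of its mean for every $k$. On this event,

$$
|T_k(\omega)-F(\omega)|\le3\sqrt\ell\,2^{-k}\qquad(k=-1,\dots,K).
$$

Then no clipping occurs, and $\widetilde F(\omega)=T_K(\omega)$. In every case, $|\widetilde F|\le18\sqrt\ell$ and $|F|\le1$. Since $2^{-K}\le1/N$ and $e^{-2\ell}\le N^{-2}$,

$$
\big|F(\omega)-\mathbb E_{\mathrm{probes}}\widetilde F(\omega)\big|\lesssim\sqrt\ell/N\qquad\text{for all }\omega.\tag{B8}
$$

**Conclusion.** On the event of Theorem 3.2,

$$
\begin{aligned}
\big|\mathbb E^{\pi^E}F-\mathbb E^{\widehat\pi}F\big|
&\overset{(1)}\lesssim\frac{\sqrt\ell}N+\sum_{k=0}^Kc_k\max_{f\in\mathcal F_k}\big|\mathbb E^{\pi^E}f-\mathbb E^{\widehat\pi}f\big|\\
&\overset{(2)}\lesssim\frac{\sqrt\ell}N+\sqrt\ell\sum_{k=0}^K2^{-k}\left(\sqrt{\frac{4^k(SA+\ell)+\ln(1/\delta)}N}+\ell^{3/2}\Gamma\right)\\
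&\overset{(3)}\lesssim\ell^2\left(\sqrt{\frac{SA+\ln(1/\delta)}N}+\Gamma\right).
\end{aligned}
$$

Step (1) uses (B8). Step (2) uses Theorem 3.2 and (B7). Step (3) uses $K\lesssim\ell$ and $SA+\ell\le SA\ell$.

The event does not depend on $r$ or $u$. Taking the supremum over both and multiplying by $H$ gives the error bound, by Wasserstein duality. Solving for $N$ gives the sample complexity. ∎

### B.4 Proof of Corollary 3.4

(a) Repeat Appendix B.3 with $\mathcal T_k=\{u(G(\cdot;r)/H):u\in\mathcal U_k,\ r\in\mathcal R\}$. No probes are needed, and no clipping occurs in the decomposition of $F$. The right side of (B7) becomes $2^k+\ln d+\ell$, and the same sum gives the claim.

(b) Use the distinct tests $\mathbf 1\{G(\cdot;r)\le t\}$ with uniform weights. They are halfspaces in the $D$-dimensional vector of visit indicators, so their VC dimension is at most $D+1$. By Sauer's lemma there are at most $(|\Omega|+1)^{D+1}$ of them. Since $|\Omega|\le(SA)^H$, we get $\ln|\mathcal F|\lesssim SAH^2\ell$. Apply Theorem 3.2 with $\Gamma\le\sqrt{D/N}$. ∎

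## C Additional Results and Proofs for Section 4

We construct one family of instances for each term of Theorem 4.1. The theorem follows by using the family with the larger term. Both constructions rely on Lemma C.1, proved at the end of this appendix.

Let $A'=\lfloor A/2\rfloor$. Write each action as a pair $(\alpha,\beta)\in[A']\times\{0,1\}$, called its *label* and its *bit*. If $A$ is odd, the remaining action is a copy of $(1,0)$ that the expert never plays.

Each family is indexed by $\theta\in\{0,1\}^J$ for a finite set $J$. We write $\theta^j$ for $\theta$ with coordinate $j$ flipped, and use the following standard fact.

**Two-point bound.** Suppose the single-trajectory laws under $\theta$ and $\theta^j$ satisfy $\mathsf h^2\le1/(4N)$. Then the dataset laws are within $1/2$ in total variation. Hence the error probabilities of any estimator of $\theta_j$ under the two instances sum to at least $1/2$.

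### C.1 The First Term

Let $J=\mathcal S\times[A']$ and $\gamma^2=\min\{1,|J|/(8N)\}$. After stage 1, the process moves to a uniform state $s$ and stays there. The expert plays a fixed action at stage 1. At stage 2 it draws a uniform label $\alpha$ and a bit $\beta$ equal to $\theta_{s,\alpha}$ with probability $(1+\gamma)/2$. It repeats this action until the end. The law of $(s,\alpha,\beta)$ is

$$
P_\theta(j,\beta)=\frac{1+\gamma(-1)^{\beta+\theta_j}}{2|J|},\qquad j=(s,\alpha).
$$

Let $\widehat P$ be the law under $\widehat\pi$ of the state, label and bit at a uniform stage in $\{2,\dots,H\}$. It is determined by $\widehat\pi$ alone. Let $\widehat\theta_j$ maximize $\widehat P(j,\cdot)$, and let $Z$ be the fraction of coordinates with $\widehat\theta_j\ne\theta_j$.

Each such coordinate contributes at least $\gamma/|J|$ to $\|\widehat P-P_\theta\|_1$. By Lemma C.1(a),

$$
\mathrm{Err}(\widehat\pi)\ge(H-1)\gamma Z/2 .
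$$

Moreover, $\mathsf h^2(P_\theta,P_{\theta^j})=2(1-\sqrt{1-\gamma^2})/|J|\le1/(4N)$. For uniform $\theta$, the two-point bound gives $\mathbb EZ\ge1/4$. Since $Z\le1$, some $\theta$ has $\Pr(Z\ge1/8)\ge1/8$. This proves the first term. ∎

### C.2 The Second Term

**Parameters.** Let $m=\lfloor\log_2(S/8)\rfloor$, $M=2^m$ and $L=\lfloor H/8\rfloor$. The hypotheses give

$$
S/16<M\le S/8,\qquad M\ge8,\qquad L\ge H/16,\qquad1+4L+m\le H.
$$

Let $D_0=LMA'$, so that $D/768\le D_0\le D$. Set

$$
k=\min\Big\{M-1,\Big\lceil\frac{12N}{D_0}\Big\rceil\Big\},\qquad
q=\min\Big\{1,\frac{kD_0}{12N}\Big\},\qquad
\gamma=\frac1{\sqrt{8k\ln(8M)}}.
$$

Fix a set $Y\subseteq\{0,1\}^m\setminus\{0\}$ of size $k$.

Fix also functions $C_\alpha:\{0,1\}^m\to\{0,1\}$, for $\alpha\in[A']$, any two of which differ on at least $M/4$ inputs. They can be chosen greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-M/8}$ of all functions, and $A'\le e^{M/8}$.

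After stage 1, the horizon contains three consecutive blocks $B_1,B_2,B_3$ of $L$ stages, then $m$ *writing stages*, then a block $B_4$ of $L$ stages.

**Hidden distributions.** A *cell* is a triple $e=(t,i,\alpha)\in B_2\times[M]\times[A']$. Let $J$ be the set of pairs $(e,y)$ with $y\in Y$, so that $|J|=kD_0$. For $u\in\{0,1\}^m$, define

$$
R_e(u)=\gamma\sum_{y\in Y}(-1)^{\theta_{e,y}+\langle y,u\rangle}.
$$

Call $e$ *valid* if $\max_u|R_e(u)|\le1/2$. Set $\mu_e(u)=(1+R_e(u))/M$ if $e$ is valid, and $\mu_e(u)=1/M$ otherwise. This is a probability distribution because $0\notin Y$. In both cases $\mu_e(u)\ge1/(2M)$.

For $j=(e,y)$, let $\nu_j$ be the indicator that $e$ is valid. Orthogonality of the characters gives

$$
\mathbb E_{u\sim\mu_e}(-1)^{\langle y,u\rangle}=\gamma\,\nu_j\,(-1)^{\theta_j}.\tag{C1}
$$

For uniform $\theta$, Hoeffding's inequality shows that a given cell is invalid with probability at most $2Me^{-1/(8k\gamma^2)}=1/4$.

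**The MDP.** The states are a sink, a waiting state $s_0$, $M$ *question states*, and $4M$ *registers* $(v,b,c)\in\{0,1\}^m\times\{0,1\}^2$. This uses $5M+2\le S$ states, and the others are unreachable. The state stays fixed except in the following transitions.

1. After stage 1, the process enters the sink forever with probability $1-q$. Otherwise the episode is *active*, and the state throughout $B_1$ is $(y,0,0)$, with $y$ uniform in $Y$.
2. In $B_2$, an active episode is in the waiting state until a uniform stage $t\in B_2$. At stage $t$ it is in a uniform question state $i\in[M]$. This is Markovian: if no question has occurred yet, one occurs at the $l$-th stage of $B_2$ with probability $1/(L-l+1)$.
3. If the action at the question is $(\alpha',\beta)$, the next state is $(u,\beta,C_{\alpha'}(u))$, with $u\sim\mu_{(t,i,\alpha')}$. This state persists up to and including the first writing stage.
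4. At the $l$-th writing stage, an action with bit $\zeta$ updates $(v,b,c)$ by replacing $b$ with $b\oplus\zeta v_l$, and then $v_l$ with $\zeta$.

If the agent writes the word $y'$, the state throughout $B_4$ is therefore $(y',\ \beta\oplus\langle y',u\rangle,\ C_{\alpha'}(u))$, with the inner product taken modulo 2. Only transition 3 depends on $\theta$.

**The expert.** At stage 1 and in the sink, it plays $(1,0)$. In an active episode, it draws a uniform label $\alpha$ at the start of $B_1$ and uses that label from then on. Its bit is $\theta_{(t,i,\alpha),y}$ at the question, $y_l$ at the $l$-th writing stage, and $0$ elsewhere. This is a policy in $\Pi^{\mathrm{NM}}$.

**Step 1: an accurate policy cannot change the question.** Fix $\theta$ and a policy $\pi$, and let $\Delta=\mathrm{Err}(\pi)/L$. Let $X_1,X_3,X_4$ be the state-action pairs at independent uniform stages of $B_1,B_3,B_4$. Let $\mathsf a$ be the event that the episode is active. On $\mathsf a$, let $\alpha$ and $\alpha''$ be the labels in $X_1$ and $X_3$.

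The expert always has $y'=y$ and $\alpha''=\alpha$. Apply Lemma C.1(b), giving the sink a symbol of its own:

$$
\mathbb P^\pi(\mathsf a,\ y'\ne y)\le8\Delta,\qquad
\mathbb P^\pi(\mathsf a,\ \alpha''\ne\alpha)\le8\Delta.\tag{C2}
$$

The event $\{\mathsf a,\ C_{\alpha''}(u)\ne C_{\alpha'}(u)\}$ is determined by $X_3$ and never occurs under the expert. By Lemma C.1(a), it has probability at most $\Delta$ under $\pi$. Together with (C2), this gives

$$
\mathbb P^\pi\big(\mathsf a,\ C_\alpha(u)\ne C_{\alpha'}(u)\big)\le9\Delta .
$$

Both $\alpha$ and $\alpha'$ are fixed before $u$ is drawn. If they differ, then $C_\alpha(u)\ne C_{\alpha'}(u)$ has conditional probability at least $(M/4)/(2M)=1/8$. Hence

$$
\mathbb P^\pi(\mathsf a,\ \alpha'\ne\alpha)\le72\Delta.\tag{C3}
$$

**Step 2: an accurate policy reveals $\theta$.** On $\mathsf a$, define the indices $I=((t,i,\alpha),y)$ and $I'=((t,i,\alpha'),y)$.

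The pair $(y,\alpha)$ is determined by $X_1$. Given $\mathsf a$, the pair $(t,i)$ is uniform and independent of it. Lemma C.1(a) therefore gives

$$
\sum_{j\in J}\Big|\mathbb P^\pi(\mathsf a,\ I=j)-\frac q{|J|}\Big|\le2\Delta.\tag{C4}
$$

Let $\widehat\theta_j$ be a random bit with law $\mathbb P^\pi(\beta\in\cdot\mid\mathsf a,\ I=j)$, or $0$ if the conditioning event is null. The law of the trajectory up to and including the question action does not depend on $\theta$. So the law of $\widehat\theta_j$ is determined by $\pi$ alone. Put

$$
\varepsilon_j=\Pr(\widehat\theta_j\ne\theta_j),\qquad Z=\frac1{|J|}\sum_j\nu_j\varepsilon_j\in[0,1].
$$

Consider the score $\Sigma=\mathbf 1_{\mathsf a}(-1)^{\beta+\langle y',u\rangle}$, which is a function of $X_4$. By (C1), $\mathbb E^{\pi^E}\Sigma=\frac{\gamma q}{|J|}\sum_j\nu_j$. Under $\pi$,

$$
\begin{aligned}
\mathbb E^\pi\Sigma
&\overset{(1)}\le\mathbb E^\pi\big[\mathbf 1_{\mathsf a}(-1)^{\beta+\langle y,u\rangle}\big]+16\Delta\\
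&\overset{(2)}=\gamma\,\mathbb E^\pi\big[\mathbf 1_{\mathsf a}\,\nu_{I'}(-1)^{\beta+\theta_{I'}}\big]+16\Delta\\
&\overset{(3)}\le\gamma\,\mathbb E^\pi\big[\mathbf 1_{\mathsf a}\,\nu_I(-1)^{\beta+\theta_I}\big]+160\Delta\\
&\overset{(4)}\le\frac{\gamma q}{|J|}\sum_j\nu_j(1-2\varepsilon_j)+162\Delta .
\end{aligned}
$$

Steps (1) to (4) use (C2), (C1), (C3) and (C4), respectively, together with $\gamma\le1$.

Lemma C.1(a) also gives $\mathbb E^{\pi^E}\Sigma-\mathbb E^\pi\Sigma\le2\Delta$. Thus $2\gamma qZ\le164\Delta$, that is,

$$
\mathrm{Err}(\pi)\ge L\gamma qZ/82.\tag{C5}
$$

**Step 3: the data do not reveal $\theta$.** Fix $j=(e,y)$, and suppose $e$ is valid under both $\theta$ and $\theta^j$. Under the expert, the index $I$ is a function of the trajectory, and each of its values has probability $q/|J|$ in both instances. We compare the conditional trajectory laws.

- Given $I=j$, they have $\mathsf h^2\le2$.
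- Given $I=(e,\widetilde y)$ with $\widetilde y\ne y$, they differ only through $\mu_e$. Its masses change by $2\gamma/M$ and are at least $1/(2M)$, so $\mathsf h^2\le2\gamma^2$.
- In all other cases they coincide.

The single-trajectory laws therefore satisfy

$$
\mathsf h^2\le\frac q{|J|}(2+2k\gamma^2)\le\frac{3q}{|J|}\le\frac1{4N}.
$$

Now draw $\theta$ uniformly, and take $\pi=\widehat\pi$ in Step 2. Then $\widehat\theta_j$ is a randomized estimator based on the dataset. With probability at least $1/2$, the cell $e$ is valid under both $\theta$ and $\theta^j$. For each such pair, the two-point bound gives an average error of at least $1/4$.

Hence $\mathbb E[\nu_j\varepsilon_j]\ge1/8$ for every $j$, and $\mathbb EZ\ge1/8$. Since $Z\le1$, some $\theta$ has $\Pr(Z\ge1/16)\ge1/16$. For that instance, (C5) shows that with probability at least $1/16$,

$$
\mathrm{Err}(\widehat\pi)\gtrsim\frac H{\sqrt{\ln S}}\cdot\frac q{\sqrt k}.
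$$

If $kD_0\ge12N$, then $q=1$ and $k\lesssim\max\{1,N/D\}$, so $q/\sqrt k\gtrsim\min\{1,\sqrt{D/N}\}$. Otherwise $k=M-1$, and $q/\sqrt k=\sqrt kD_0/(12N)\gtrsim\sqrt S\,D/N$. Both cases give the second term of Theorem 4.1. ∎

### C.3 A Technical Lemma

**Lemma C.1 (Blocks).** *Let $B$ be a set of $L$ stages, and let $X$ be the state-action pair at a uniform stage of $B$, drawn independently of the trajectory. For a policy $\pi$, put $\Delta=\mathrm{Err}(\pi)/L$.*

*(a) The laws of $X$ under $\pi$ and $\pi^E$ are within $\Delta$ in total variation.*

*(b) Let $B'$ be a set of $L$ stages disjoint from $B$, and define $X'$ in the same way with an independent stage. Let $\xi,\xi'$ map $\mathcal S\times\mathcal A$ to a finite set of symbols. If $\xi(X)=\xi'(X')$ almost surely under $\pi^E$, then $\mathbb P^\pi(\xi(X)\ne\xi'(X'))\le8\Delta$.*

*Proof.* (a) For $E\subseteq\mathcal S\times\mathcal A$, the reward $r_h(s,a)=\mathbf 1\{h\in B,\ (s,a)\in E\}$ has expected return $L\Pr(X\in E)$. The expected returns of the two policies differ by at most $\mathrm{Err}(\pi)$.

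(b) Fix a map $\sigma$ from symbols to $\{0,1\}$. Let $T$ be the fraction of stages in $B$ with $\sigma(\xi(s_h,a_h))=1$. Define $T'$ in the same way from $B'$ and $\xi'$. Under either policy,

$$
\Pr\big(\sigma(\xi(X))\ne\sigma(\xi'(X'))\big)=\mathbb E[T+T'-2TT']
=\mathbb E\big[T(1-T)+T'(1-T')+(T-T')^2\big].
$$

The variables $LT$, $LT'$ and $L(T+1-T')$ are returns of $\{0,1\}$-valued rewards. The three summands are functions of these returns, with Lipschitz constants $1/L$, $1/L$ and $2/L$.

The probability above is zero under $\pi^E$, so it is at most $4\Delta$ under $\pi$. A uniformly random $\sigma$ separates two distinct symbols with probability $1/2$. Averaging over $\sigma$ proves the claim. ∎
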